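\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection.}{.5em}{}[.]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\oH}{\overline H}
\newcommand{\One}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
\bfseries A SHORT PROOF\\
OF A CONDITIONAL LIMIT THEOREM\\
OF BARBE AND SEIFERT
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\textbf{Abstract.} Let $X=Ru(T)$, where $R$ and $T$ are independent and
$R$ is unbounded above and in the Gumbel max-domain of attraction. Under
regular variation assumptions at a point $t_0$ where $u$ has a well
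separated maximum, Barbe and Seifert found the limiting distribution of
the normalized pair $(R,T)$ given $X>x$ and $T>t_0$, as well as the
asymptotic probability of this event. We give a short proof, in which
tightness follows from a single comparison with the probability of the
conditioning event. The conditioning also includes $R>0$. This is no
restriction if $R$ or $u$ is nonnegative. It cannot be dropped in
general, and we determine exactly when it can.
\end{quote}

\section{Introduction}
This note aims at a simpler proof of the main theorem of Barbe and
Seifert (2013), which describes a pair of independent random variables
$(R,T)$ when $X=Ru(T)$ is large. The interest of that theorem comes from
the conditional extreme value models of Heffernan and Tawn (2004) and
Heffernan and Resnick (2007). Barbe and Seifert showed that limit
theorems for a second variable $Y=Rv(T)$, given that $X$ is large, follow
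from it by continuous mapping.

Such limit theorems had been obtained by Berman (1983) for elliptical
vectors, and by Hashorva (2009) and Foug\`eres and Soulier (2010) for more
general polar representations. The tail of a product with a bounded factor
is studied in Hashorva, Pakes and Tang (2010) and Hashorva (2012), and
Seifert (2016) relaxes the independence of $R$ and $T$.

The original proof establishes vague convergence away from the coordinate
axes, shows that no mass gathers near either axis, and then proves
tightness in three cases. The last case is the difficult one. It is split
into two ranges of $T$, which are handled with two estimates taken from
Lemma 5.1 of Foug\`eres and Soulier (2010). In the notation of section 2,
these state that for any $p>0$ and $c>1$, and uniformly in $s\ge0$,
\begin{equation}\label{old}
  \frac{\oH\bigl(x+s\psi(x)\bigr)}{\oH(x)}=O\bigl((1+s)^{-p}\bigr),
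  \qquad
  \frac{\oH(cx)}{\oH(x)}=O\bigl((\psi(x)/x)^p\bigr).
\end{equation}
Bounds of this kind go back to Davis and Resnick (1988, Proposition 1.1).

Our proof uses neither these estimates nor any theorem on products, and
it takes nothing from the theory of the Gumbel domain beyond the
definition. Convergence is one application of dominated convergence, which
needs no special care at the axes. Here we condition on $T$ and work with
$1/u-1$, as Foug\`eres and Soulier (2010) do. What is new, as far as we
know, is the tightness argument. It bounds the probability that $X$ is
large while $T$ is far from its typical range by a small multiple of the
probability of the conditioning event, without estimating either of them.
For $T$ at a fixed distance from the maximum of $u$, such a comparison is
a known consequence of rapid variation (Hashorva, 2009, proof of Lemma 6;
D\c{e}bicki, Farkas and Hashorva, 2013, Lemma 4.1). We obtain it at the
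shrinking scale of the limit theorem, in a way reminiscent of the
good-$\lambda$ inequalities of Burkholder and Gundy (1970).

One point in the original statement needs a correction. It allows $R$ and
$u(T)$ to be both negative, and it may then fail. We therefore prove the
theorem on the event $R>0$, and deduce in section 3 the original statement
in every case in which it is true.

\section{Main result}
Let $R$ and $T$ be independent real random variables, let $u$ be a
measurable real function, and set $X=Ru(T)$. The survival function
$\oH(x)=\Pb\{R>x\}$ is positive for all $x$, and $T$ has a density $g$.
The three assumptions below are those of Barbe and Seifert (2013).

\begin{assumption}
$\oH$ belongs to $\Gamma(\psi)$ for some ultimately positive function
$\psi$.
\end{assumption}

\noindent
That is, $\oH\bigl(x+\lambda\psi(x)\bigr)/\oH(x)\to e^{-\lambda}$ as
$x\to\infty$, for every real $\lambda$. This forces $\psi(x)=o(x)$.
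Indeed, if $\psi(x)\ge cx$ with $c>0$ along a sequence tending to
infinity, then the ratio with $\lambda=-1/c$ is at least $\oH(0)/\oH(x)$
along that sequence, and so is unbounded.

\begin{assumption}
For some $t_0$ we have $u(t_0)=1$ and $\sup_{t>t_0+\epsilon}u(t)<1$ for
all $\epsilon>0$, and $\tilde u(s)=1-u(t_0+s)$ varies regularly at $0+$
with index $\kappa>0$.
\end{assumption}

\noindent
As usual, a measurable function $f$ varies regularly at $0+$ with index
$\rho$ if it is positive and finite on some interval $(0,\epsilon)$ and
$f(\lambda s)/f(s)\to\lambda^\rho$ as $s\to0+$, for every $\lambda>0$.

\begin{assumption}
The function $\tilde g(s)=g(t_0+s)$ varies regularly at $0+$ with index
$\tau>-1$.
\end{assumption}

Let $\phi$ be any ultimately positive function such that
\begin{equation}\label{phi}
  \phi(x)\to0\quad\text{and}\quad
  \tilde u\bigl(\phi(x)\bigr)\sim\psi(x)/x\qquad\text{as }x\to\infty .
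\end{equation}
One is obtained by evaluating an asymptotic inverse of $\tilde u$ at
$\psi(x)/x$ (Bingham, Goldie and Teugels, 1989, \S1.5.7). We set
\[
  R_x=\frac{R-x}{\psi(x)},\qquad T_x=\frac{T-t_0}{\phi(x)},\qquad
  a(x)=\phi(x)\,\tilde g\bigl(\phi(x)\bigr)\,\oH(x),
\]
and
\[
  \gamma=\int_0^\infty s^\tau e^{-s^\kappa}\dd s
        =\frac1\kappa\,\Gamma\Bigl(\frac{1+\tau}{\kappa}\Bigr).
\]

\begin{theorem}\label{main}
Suppose that assumptions 1, 2 and 3 hold, and let
$A_x=\{X>x;\ T>t_0;\ R>0\}$. As $x\to\infty$, the distribution of
$(R_x,T_x)$ given $A_x$ converges weakly to the probability measure with
Lebesgue density
\begin{equation}\label{density}
  \gamma^{-1}\,t^\tau e^{-r}\,\One\{0<t<r^{1/\kappa}\},
\end{equation}
and $\Pb(A_x)\sim\gamma\,a(x)$.
\end{theorem}

If $R$ is nonnegative, or if $u$ is nonnegative on $(t_0,\infty)$, then
$A_x=\{X>x;\ T>t_0\}$ for $x>0$, and this is exactly Theorem 2.1 of Barbe
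and Seifert (2013). The next section settles the remaining cases, and
section 4 contains the proof.

\section{Negative values of $R$}
For $x>0$, the event $B_x=\{X>x;\ T>t_0\}$ is the disjoint union of $A_x$
and $N_x=\{X>x;\ T>t_0;\ R<0\}$.

\begin{proposition}\label{sign}
Under assumptions 1, 2 and 3, each of the two conclusions of Theorem
\ref{main} holds with $B_x$ in place of $A_x$ if and only if
\begin{equation}\label{negligible}
  \Pb(N_x)=o\bigl(a(x)\bigr)\qquad\text{as }x\to\infty .
\end{equation}
\end{proposition}

\begin{proof}
By Theorem \ref{main}, condition \eqref{negligible} is equivalent to
$\Pb(B_x)\sim\gamma a(x)$, and also to $\Pb(N_x\mid B_x)\to0$. The
conditional probabilities of any event given $A_x$ and given $B_x$ differ
by at most $\Pb(N_x\mid B_x)$, so \eqref{negligible} implies the weak
convergence given $B_x$. Conversely, $R_x\le0$ on $N_x$, while
\eqref{density} gives no mass to the closed half-plane $r\le0$. Hence weak
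convergence given $B_x$ implies $\Pb(N_x\mid B_x)\to0$.
\end{proof}

\noindent\textbf{Example.}
Condition \eqref{negligible} does not follow from the assumptions. Let $R$
have density $e^{-|r|}/2$, let $T$ be uniform on $(0,2)$, and let
$u(t)=1-t$. Assumptions 1, 2 and 3 hold with $\psi=1$, $t_0=0$, $\kappa=1$
and $\tau=0$. The map $(R,T)\mapsto(-R,2-T)$ preserves both $X$ and the
distribution of $(R,T)$. Thus $\Pb(N_x)=\Pb(A_x)$, and both conclusions
fail for $B_x$. In the original proof, the event $N_x$ is left out in case
2 of the tightness step.

\section{Proof of Theorem \ref{main}}
We begin with the idea. The event $A_x$ can be written as $\{R>x+xW\}$,
where $W$ is a positive function of $T$. Consider the effect of replacing
$W$ by $W/2$. Given $R$, this multiplies the probability of the event by
at most a constant, because the distribution function of $W$ behaves like
a power near $0$. Given $T$, with $T_x$ large, it multiplies the
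probability by a very large factor, because $\oH$ decays quickly. These two
facts are compatible only if large values of $T_x$ account for a small
fraction of $A_x$.

The only result on regular variation that the proof requires is Potter's
bound (Bingham, Goldie and Teugels, 1989, Theorem 1.5.6). If $f$ varies
regularly at $0+$ with index $\rho$, then for any $\eta>0$ there is an
$\epsilon>0$ such that
\begin{equation}\label{potter}
  \frac{f(s)}{f(s')}\le
  2\max\bigl\{(s/s')^{\rho-\eta},(s/s')^{\rho+\eta}\bigr\},
  \qquad 0<s,s'\le\epsilon .
\end{equation}
In particular, $f(0+)=0$ if $\rho>0$.

By a translation we may take $t_0=0$, so that $\tilde g=g$. Define
\[
  w(s)=\begin{cases}
        1/u(s)-1&\text{if $s>0$ and $u(s)>0$,}\\
        +\infty&\text{otherwise,}
       \end{cases}
\]
and set $W=w(T)$ and $\oH(+\infty)=0$. For $x>0$ we have the identity
\begin{equation}\label{event}
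  A_x=\{R>x+xW\}.
\end{equation}
Where $w$ is finite it equals $\tilde u/(1-\tilde u)$. Hence
$w\ge\tilde u>0$ on $(0,\infty)$, and $w\sim\tilde u$ at $0+$. By
assumption 2 and \eqref{phi}, $w$ varies regularly at $0+$ with index
$\kappa$, and
\begin{equation}\label{w}
  x\,w\bigl(\phi(x)\bigr)\sim\psi(x),\qquad
  \inf_{s>\epsilon}w(s)>0\quad\text{for all }\epsilon>0 .
\end{equation}

\medskip
\noindent\textit{Step 1. Convergence.}
Fix $r\ge0$ and $t>0$. Let $w_x(s)=x\,w\bigl(s\phi(x)\bigr)/\psi(x)$,
which tends to $s^\kappa$ for every $s>0$. Conditioning on $T$ in
\eqref{event} gives
\[
  \frac{\Pb\{A_x;\ R_x>r;\ T_x\le t\}}{a(x)}
  =\int_0^t
   \frac{\oH\bigl(x+\psi(x)\max\{r,w_x(s)\}\bigr)}{\oH(x)}\,
   \frac{g\bigl(s\phi(x)\bigr)}{g\bigl(\phi(x)\bigr)}\dd s .
\]
The first ratio in the integrand is at most $1$. It tends to
$e^{-\max\{r,s^\kappa\}}$, by assumption 1 and the monotonicity of $\oH$.
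The second ratio tends to $s^\tau$. By \eqref{potter} with
$\eta=(1+\tau)/2$, for large $x$ it is bounded on $(0,t]$ by the
integrable function $2\max\{s^{\tau-\eta},s^{\tau+\eta}\}$. Dominated
convergence yields
\begin{equation}\label{local}
  \lim_{x\to\infty}\frac{\Pb\{A_x;\ R_x>r;\ T_x\le t\}}{a(x)}
  =L(r,t):=\int_0^t s^\tau e^{-\max\{r,s^\kappa\}}\dd s .
\end{equation}

\medskip
\noindent\textit{Step 2. Tightness.}
The next two lemmas express the two effects of halving $W$.

\begin{lemma}\label{angular}
There is a constant $D$ such that $\Pb\{W<2y\}\le D\,\Pb\{W<y\}$ for all
real $y$.
\end{lemma}

\begin{proof}
Choose $c>0$ with $c^\kappa<1/2$, and $C>c^{-\tau}$. By the definition of
regular variation, $w(cs)\le w(s)/2$ and $g(s)\le Cg(cs)$ on some interval
$(0,\epsilon]$. By \eqref{w}, there is a $y_0>0$ such that $w\ge2y_0$
outside this interval. For $y\le y_0$,
\begin{align*}
  \Pb\{W<2y\}&=\int_0^\epsilon\One\{w(s)<2y\}\,g(s)\dd s\\
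  &\le C\int_0^\epsilon\One\{w(cs)<y\}\,g(cs)\dd s
   \le\frac Cc\,\Pb\{W<y\}.
\end{align*}
For $y>y_0$ the constant $1/\Pb\{W<y_0\}$ will do. It is finite because
$w(0+)=0$ and $g$ is positive near $0+$.
\end{proof}

\begin{lemma}\label{radial}
Let $\lambda>0$. For all $x$ large enough,
\[
  \oH(x+2h)\le e^{-\lambda}\,\oH(x+h)
  \qquad\text{whenever }\ 4\lambda\psi(x)\le h\le+\infty .
\]
\end{lemma}

\begin{proof}
We may assume that $h$ is finite. Put $z=x+h$. Since $z\ge x$, each use of
assumption 1 below is valid once $x$ exceeds a threshold which does not
depend on $h$. Using that assumption at $z$ and then at $x$, we get
\[
  \oH\bigl(z-2\lambda\psi(z)\bigr)\le e^{3\lambda}\,\oH(z)
  \le e^{3\lambda}\,\oH\bigl(x+4\lambda\psi(x)\bigr)<\oH(x).
\]
As $\oH$ is nonincreasing, this implies $z-2\lambda\psi(z)>x$, that is,
$h>2\lambda\psi(z)$. Using assumption 1 at $z$ once more,
\[
  \oH(z+h)\le\oH\bigl(z+2\lambda\psi(z)\bigr)\le e^{-\lambda}\,\oH(z).
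  \qedhere
\]
\end{proof}

Now fix $t\ge1$ and set $\lambda_t=t^{\kappa/2}/32$. For $x$ large enough,
\begin{equation}\label{far}
  x\,w(s)\ge\tfrac14\,t^{\kappa/2}\psi(x)=8\lambda_t\psi(x)
  \qquad\text{for all }s>t\phi(x).
\end{equation}
Indeed, \eqref{potter} with $f=w$ and $\eta=\kappa/2$ gives
$w(s)\ge\frac12t^{\kappa/2}w\bigl(\phi(x)\bigr)$ for
$t\phi(x)<s\le\epsilon$, and the first part of \eqref{w} applies. For
$s>\epsilon$, use the second part of \eqref{w} and $\psi(x)=o(x)$.

By \eqref{far}, Lemma \ref{radial} applies with $h=xW/2$ on the event
$T_x>t$. We use it conditionally on $T$, and then use Lemma \ref{angular}
conditionally on $R$. For $x$ large enough, this gives
\begin{equation}\label{tight}
\begin{aligned}
  \Pb\{A_x;\ T_x>t\}
  &=\Ex\bigl(\oH(x+xW)\,\One\{T_x>t\}\bigr)\\
  &\le e^{-\lambda_t}\,\Ex\,\oH(x+xW/2)\\
  &=e^{-\lambda_t}\,\Pb\{W<2(R-x)/x\}\\
  &\le De^{-\lambda_t}\,\Pb\{W<(R-x)/x\}
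   =De^{-\lambda_t}\,\Pb(A_x).
\end{aligned}
\end{equation}

\medskip
It remains to combine the two steps. On $A_x$, both $R_x$ and $T_x$ are
positive. Hence \eqref{local} with $r=0$ and \eqref{tight} show that, for
$t$ so large that $De^{-\lambda_t}<1$,
\[
  L(0,t)\le\liminf_{x\to\infty}\frac{\Pb(A_x)}{a(x)}
  \le\limsup_{x\to\infty}\frac{\Pb(A_x)}{a(x)}
  \le\frac{L(0,t)}{1-De^{-\lambda_t}} .
\]
Letting $t\to\infty$ proves that $\Pb(A_x)\sim\gamma a(x)$. Then
\eqref{local} gives, for all positive $r$ and $t$,
\begin{align*}
  \lim_{x\to\infty}\Pb\{R_x\le r;\ T_x\le t\mid A_x\}
  &=\frac{L(0,t)-L(r,t)}{\gamma}\\
  &=\frac1\gamma\int_0^t\!\!\int_0^r
     s^\tau e^{-y}\,\One\{s^\kappa<y\}\dd y\dd s .
\end{align*}
The right-hand side is the distribution function of the probability
density \eqref{density}. If $r\le0$ or $t\le0$, both the conditional and
the limiting distribution functions vanish. The distribution functions
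therefore converge everywhere, which proves the weak convergence.
\hfill$\square$

\bigskip
\noindent\textbf{References.}

\begin{list}{}{\setlength{\leftmargin}{1.5em}%
  \setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}%
  \setlength{\parsep}{2pt}}

\item Ph.\ Barbe, M.I.\ Seifert (2013). A conditional limit theorem for a
bivariate representation of a univariate random variable and conditional
extreme values, arXiv:1311.0540.

\item S.M.\ Berman (1983). Sojourns and extremes of Fourier sums and series
with random coefficients, \textsl{Stochastic Process.\ Appl.}, 15, 213--238.

\item N.H.\ Bingham, C.M.\ Goldie, J.L.\ Teugels (1989). \textsl{Regular
Variation}, Cambridge University Press.

\item D.L.\ Burkholder, R.F.\ Gundy (1970). Extrapolation and interpolation
of quasi-linear operators on martingales, \textsl{Acta Math.}, 124,
249--304.

\item R.A.\ Davis, S.I.\ Resnick (1988). Extremes of moving averages of
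random variables from the domain of attraction of the double exponential
distribution, \textsl{Stochastic Process.\ Appl.}, 30, 41--68.

\item K.\ D\c{e}bicki, J.\ Farkas, E.\ Hashorva (2013). Random scaling of
Gumbel risks, arXiv:1312.7132.

\item A.-L.\ Foug\`eres, Ph.\ Soulier (2010). Limit conditional
distributions for bivariate vectors with polar representation,
\textsl{Stoch.\ Models}, 26, 54--77.

\item E.\ Hashorva (2009). Conditional limit results for type I polar
distributions, \textsl{Extremes}, 12, 239--263 (numbering as in
arXiv:0810.1547).

\item E.\ Hashorva (2012). Exact tail asymptotics in bivariate scale mixture
models, \textsl{Extremes}, 15, 109--128.

\item E.\ Hashorva, A.G.\ Pakes, Q.\ Tang (2010). Asymptotics of random
contractions, \textsl{Insurance Math.\ Econom.}, 47, 405--414.

\item J.E.\ Heffernan, S.I.\ Resnick (2007). Limit laws for random vectors
with an extreme component, \textsl{Ann.\ Appl.\ Probab.}, 17, 537--571.

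\item J.E.\ Heffernan, J.A.\ Tawn (2004). A conditional approach for
multivariate extreme values, \textsl{J.\ R.\ Stat.\ Soc.\ Ser.\ B}, 66,
497--546.

\item M.I.\ Seifert (2016). Weakening the independence assumption on polar
components: limit theorems for generalized elliptical distributions,
\textsl{J.\ Appl.\ Probab.}, 53, doi:10.1017/jpr.2015.14.

\end{list}

\end{document}
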